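# Causal Discovery Upstream of a Single Selection Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection bias is commonly modeled by one selection variable, whereas the completeness of FCI refers to models with arbitrarily many. We show that this difference can decide the identifiability of almost every causal relation. For any bound on the number of selection variables, we characterize the identifiable ancestral relations in the undirected part of a partial ancestral graph, allowing for confounding and cycles. Deciding them is coNP-complete for every fixed positive bound. A polynomial-time algorithm is nevertheless always sound, and complete on a large class of graphs. For random causal graphs with one selection variable we prove a sharp threshold: above it the algorithm finds all causes of a variable, and below it none is identifiable. Once the average degree is superlogarithmic, the algorithm finds a fraction $1-o(1)$ of all causal relations. Local patterns, FCI, and every constraint-based method that is sound for two selection variables find a fraction $o(1)$.

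## 1. Introduction

Data are often recorded only for units that have passed some filter. Versteeg, Zhang and Mooij (2022) proved that Y-Structures remain sound for such data, motivated by gene expression measurements in cells selected for fitness. Their proof also shows that the discovered cause is never an ancestor of a selection variable. In their application, the method therefore cannot report any gene that affects fitness.

The FCI algorithm does not fill this gap. Among the ancestors of selection, every dependence can be attributed to a selection variable of its own. Yet the gene example has only one selection variable, as does the model of Bareinboim and Pearl (2012). Versteeg et al. end by asking how much assumptions about the selection variables can help. We study the assumption that there are few of them.

**Example 1 (Genes that affect fitness).** Eight genes act on fitness $S$ through
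$$X_1\to X_2\to Y,\quad X_1\to X_3\to X_4\to Y,\quad Y\to Z_1\to S,\quad Y\to Z_2\to Z_3\to S.$$
On the selected cells, FCI returns an undirected graph. It consists of the four-cycle $Y-Z_1-Z_3-Z_2-Y$ and the cliques $X_1X_2$, $X_1X_3$, $X_3X_4$ and $X_2X_4Y$.

The four-cycle cannot arise without selection, so it uses up the only selection variable. Each of the other four cliques must then be produced by the mechanism of its last member in a causal order, and different cliques need different members. Every $X_i$ lies in two of these cliques, so the last of their five nodes is $Y$. This holds for every causal order, and hence all $X_i$ are causes of $Y$.

**Contributions.** The reasoning in Example 1 survives confounding and cycles, and in large random networks it applies almost everywhere.

- We characterize the causal relations in the undirected part of a partial ancestral graph (PAG) that are identifiable with at most $k$ selection variables. (Section 3.2)
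- We give a sound polynomial-time algorithm with a condition for its completeness, and show that the general problem is coNP-complete. (Section 3.3)
- We bound the errors that arise when the assumed number of selection variables is wrong. (Section 3.4)
- Our main result is a sharp identifiability threshold in random graphs, which the algorithm attains. (Section 4)

**Related work.** FCI (Spirtes et al., 1999) is complete when the number of selection variables is unrestricted (Zhang, 2008). Recent work on cycles (Yao and Mooij, 2025) and on effect identification (Chen and Mooij, 2026) keeps that convention. Cooper (1995) showed that independences can reveal the presence of selection. Armen and Evans (2018) study further constraints under selection, and their reduction to compelled ancestors is close to our Lemma 3. Background knowledge about edge marks is known to make complete orientation NP-hard (arXiv:2612.24476).

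The clique covers that we use come from the theory of moral graphs (Verma and Pearl, 1993; Li et al., 2019) and phylogeny numbers (Roberts and Sheng, 1998). That work asks whether a generating DAG exists, which Verma and Pearl proved NP-complete. We ask what all generating graphs have in common. Peeling and its obstructions are borrowed from erasure decoding (Di et al., 2002). The birth process in Section 4 is a standard tool for reachability in random DAGs (Simon et al., 1993; Pittel and Tungol, 2001).

## 2. Background

### 2.1 Causal Graphical Models

A directed mixed graph (DMG) has directed and bidirected edges and may contain cycles. We write $\mathrm{pa}$, $\mathrm{an}$ and $\mathrm{sc}$ for parents, ancestors and strongly connected components. Every node is its own ancestor, and its other ancestors are its *causes*. A *district* is a connected component of the bidirected part, possibly a single node.

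An *ancestral graph* may also have undirected edges. It has no directed cycle, no bidirected edge between a node and one of its ancestors, and no arrowhead at an endpoint of an undirected edge. In an ancestral graph or acyclic DMG, a path is *open* given $\mathbf Z$ if its non-colliders are outside $\mathbf Z$ and its colliders are in $\mathrm{an}(\mathbf Z)$. Two nodes are *separated* if no path between them is open. For cyclic DMGs we use $\sigma$-separation, which enters only through the first of three known facts.

**(F1)** The *acyclification* of a DMG $G$ has $i\to j$ when $i\notin\mathrm{sc}(j)$ has a child in $\mathrm{sc}(j)$. It has $i\leftrightarrow j$ when $\mathrm{sc}(i)$ and $\mathrm{sc}(j)$ coincide or are joined by a bidirected edge. It is acyclic, its separations are the $\sigma$-separations of $G$, and its ancestral relations hold in $G$. Latent projection preserves acyclicity, and preserves separations and ancestral relations among the retained nodes (Forré and Mooij, 2017; Bongers et al., 2021).

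**(F2)** A node is *anterior* to a set if it reaches the set along undirected and forward directed edges. The *augmented graph* joins the endpoints of every path whose interior nodes are all colliders. In an ancestral graph, $\mathbf Z$ separates $a$ and $b$ if and only if it does so in the augmented graph of the subgraph anterior to $\{a,b\}\cup\mathbf Z$ (Richardson and Spirtes, 2002, Theorem 3.18). For DAGs this is the moralization criterion.

**(F3)** For disjoint node sets $\mathbf W,\mathbf S$ of an acyclic DMG $G$, there is an ancestral graph on $\mathbf W$, the *MAG*, whose separations given $\mathbf Z$ are those of $G$ given $\mathbf Z\cup\mathbf S$. Two nodes $a,b$ are adjacent in it exactly when they cannot be separated. Their edge has a tail at $a$ exactly when $a\in\mathrm{an}(\{b\}\cup\mathbf S)$ (Richardson and Spirtes, 2002, Section 4).

The PAG displays the edge marks shared by all MAGs with the same separations.

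### 2.2 Selection Bias Variables

Let $\mathcal I$ be the conditional independence relation of the observed variables $\mathbf O$ in the selected population. An *explanation* of $\mathcal I$ is a DMG on $\mathbf O\cup\mathbf S$ in which $a$ and $b$ are $\sigma$-separated by $\mathbf Z\cup\mathbf S$ exactly when $\mathcal I$ makes them independent given $\mathbf Z$. It is a *$k$-explanation* if $|\mathbf S|\le k$.

Suppose that a $k$-explanation exists. We call $X$ a *$k$-identifiable cause* of $Y$ if it is a cause of $Y$ in every $k$-explanation. These are exactly the causes that a constraint-based method can soundly report when there are at most $k$ selection variables.

Faithfulness gives $k$ its meaning. Two separate filters can be merged into one node, but the merged graph is in general not an explanation.

For $\mathbf W\subseteq\mathbf O$, the undirected graph $H_{\mathbf W}$ joins $a,b\in\mathbf W$ when they are dependent given $\mathbf W\setminus\{a,b\}$. A node of an undirected graph is *simplicial* if its neighbors form a clique.

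## 3. Constraint-Based Causal Discovery with Few Selection Variables

### 3.1 Two Graphical Rules

For an explanation $G$, let $G_{\mathbf W}$ be the projection of its acyclification onto $\mathbf W\cup\mathbf S$. For a district $D$ of $G_{\mathbf W}$, put $C(D)=(D\cup\mathrm{pa}(D))\cap\mathbf W$.

**Lemma 2.** *Two nodes are adjacent in $H_{\mathbf W}$ if and only if they lie in a common $C(D)$.*

*Proof.* Given all other nodes, a path is open exactly when its interior nodes are all colliders. Such a path joins $a$ and $b$ exactly when both belong to $D\cup\mathrm{pa}(D)$ for some district $D$. ∎

**Lemma 3.** *Let $v$ be a simplicial node of the subgraph formed by the undirected edges of an ancestral graph. Directing its undirected edges into $v$ gives an ancestral graph with the same separations.*

*Proof.* Let $N$ be the set of undirected neighbors of $v$. No node of $N$ has an arrowhead in either graph, so the new graph is ancestral.

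Take an open path in either graph. If it contains a segment $a,v,b$ with $a,b\in N$, replace that segment by $a-b$. The path stays open, since $a$ and $b$ remain non-colliders. It now has the same colliders in both graphs, none of them in $N\cup\{v\}$. Directed paths from these colliders cannot enter $N$, so the colliders have the same descendants in both graphs. The path is therefore open in both. ∎

Start from the MAG of any explanation and apply Lemma 3 as long as possible. Call the result $M$, and let $\mathbf U$ be the set of endpoints of its undirected edges. By (F2), the subgraph of $M$ on $\mathbf U$ is $H_{\mathbf U}$. By construction it has no simplicial node.

### 3.2 The Undirected Part: An Exact Criterion

A *$k$-scheme* of an undirected graph consists of

- a total order $\prec$ on the nodes,
- for each node $v$, a clique $K_v$ whose last node is $v$, and
- at most $k$ further cliques, called *seeds*,

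such that every edge lies in one of these cliques.

**Theorem 4 (Criterion).**

1. *Let $X,Y\in\mathbf W\subseteq\mathbf O$. If $X\prec Y$ in every $k$-scheme of $H_{\mathbf W}$, then $X$ is a $k$-identifiable cause of $Y$.*
2. *For $\mathbf W=\mathbf U$ the converse holds.*
3. *An observed variable is an ancestor of selection in every explanation if and only if it lies in $\mathbf U$.*

By part 3, $\mathbf U$ is the set of endpoints of undirected edges in the PAG.

*Proof.* (1) Suppose that $X\notin\mathrm{an}(Y)$ in a $k$-explanation $G$. By (F1), $G_{\mathbf W}$ has a topological order with $Y\prec X$. At most $k$ districts $D$ contain a selection variable, and we take their cliques $C(D)$ as seeds. For each other district $D$, with last node $v$, put $K_v=C(D)$. For the remaining nodes put $K_v=\{v\}$. By Lemma 2, this is a $k$-scheme with $Y\prec X$.

(2) Take a $k$-scheme of $H_{\mathbf U}$. Form $G'$ from $M$ by deleting the undirected edges, giving each $v\in\mathbf U$ the parents $K_v\setminus\{v\}$, and adding one childless selection variable for each seed, with the seed as its parent set. Call the set of added nodes $\mathbf S'$.

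The graph $G'$ is ancestral. Every $v\in\mathbf U$ has a child in $\mathbf U\cup\mathbf S'$, since otherwise its neighborhood in $H_{\mathbf U}$ would be the clique $K_v\setminus\{v\}$. Hence $\mathbf U\subseteq\mathrm{an}(\mathbf S')$.

We check that $G'$ is an explanation. Fix $a,b,\mathbf Z$, and let $A$ be the set anterior to $\{a,b\}\cup\mathbf Z$ in $M$. In $G'$, the ancestors of $\{a,b\}\cup\mathbf Z\cup\mathbf S'$ form the set $A\cup\mathbf U\cup\mathbf S'$.

Consider the paths that define the augmented graph on this set. Such a path with an interior node $v\in\mathbf U\cup\mathbf S'$ must have the form $u\to v\leftarrow u'$ with $u,u'\in\mathbf U$. These paths and the edges inside $\mathbf U$ produce exactly $H_{\mathbf U}$. All other such paths between observed nodes are the same as in $M$. After deleting $\mathbf S'$, we therefore obtain the augmented graph of $M$ on $A\cup\mathbf U$. The nodes in $\mathbf U\setminus A$ have no edges to $A$ and do not affect separation. So (F2) gives the same answer in both graphs.

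If the scheme has $Y\prec X$, then $X\notin\mathrm{an}(Y)$ in the $k$-explanation $G'$.

(3) Apply the construction with one seed per edge. The observed ancestors of $\mathbf S'$ are then exactly $\mathbf U$. Conversely, suppose that some explanation $G$ has a node of $\mathbf U$ outside $\mathrm{an}(\mathbf S)$. Then $G_{\mathbf U}$ has a childless observed node. It lies in only one $C(D)$ and is therefore simplicial in $H_{\mathbf U}$, a contradiction. ∎

### 3.3 Computation: Peeling

Call an edge *private* if it lies in only one maximal clique. Call a maximal clique *firm* if each of its nodes is an endpoint of a private edge inside it. An edge is private exactly when the common neighbors of its endpoints form a clique, so the collection $\mathcal F$ of firm cliques can be found in polynomial time.

A *knot* is a nonempty collection of cliques in which no node lies in exactly one member. A *$Y$-knot* is defined in the same way, except that $Y$ may lie in exactly one member. These are the stopping sets of coding theory.

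To *peel* a collection, repeatedly delete a node that lies in at most one remaining member, together with that member. What remains is the largest knot, if there is one. If $Y$ is never deleted, what remains is the largest $Y$-knot, if there is one.

> **Peel$_k$.** Report $X$ as a cause of $Y$ if the following holds for every $\Sigma\subseteq\mathcal F$ with $|\Sigma|\le k$: the collection $\mathcal F\setminus\Sigma$ contains a knot, or a $Y$-knot with a member containing $X$.

For fixed $k$ this takes polynomial time. Its input $H_{\mathbf W}$ requires one independence test per pair of variables.

**Theorem 5 (Peel).** *On any $H_{\mathbf W}$, Peel$_k$ reports only $k$-identifiable causes. If every edge of $H_{\mathbf U}$ lies in a firm clique, then on $H_{\mathbf U}$ it reports all $k$-identifiable causal relations within $\mathbf U$.*

*Proof.* Take a $k$-scheme, and let $\Sigma$ consist of the firm cliques that have a private edge inside a seed. A clique containing a private edge of $K$ lies in $K$ and in no other maximal clique, so $|\Sigma|\le k$.

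Let $K\in\mathcal F\setminus\Sigma$ have last node $v$. A private edge of $K$ at $v$ lies in some $K_u\subseteq K$. Then $v\preceq u$ and $u\in K$, so $u=v$. Thus $K$ is the only maximal clique containing $K_v$. The members of $\mathcal F\setminus\Sigma$ therefore have distinct last nodes.

It follows that in any nonempty subcollection, the last node of the union lies in exactly one member. So there is no knot, and the last node of any $Y$-knot is $Y$. If $X$ is reported, then $X\prec Y$, and Theorem 4 gives soundness.

For completeness, let $\Sigma$ witness that $X$ is not reported. Peel $\mathcal F\setminus\Sigma$ while keeping $Y$. This deletes $X$. Then continue with $Y$ allowed, which deletes all nodes because there is no knot. Let $\prec$ be the reverse order of deletion, and let $K_v$ be the member deleted with $v$, or $\{v\}$ if there is none. With seeds $\Sigma$, this is a $k$-scheme with $Y\prec X$, and Theorem 4 applies. ∎

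The same reasoning gives new local patterns. Let $k=1$, let $C$ be a context variable not caused by $X$, and let $H_{\mathbf W}$ consist of the cycle $C-A-X-B-C$ and the edge $X-Y$. If $X\notin\mathrm{an}(Y)$, the construction in Theorem 4 gives a scheme with $X$ after both $C$ and $Y$. Its $\Sigma$ must be an edge of the cycle, so one path from $C$ through $X$ to $Y$ avoids $\Sigma$. The last node of that path must be an endpoint, a contradiction. Hence $X$ causes $Y$, even if $X$ directly affects selection.

For a DAG with childless selection variables, write $F_v=(\{v\}\cup\mathrm{pa}(v))\cap\mathbf O$ for the *family* of $v$. By Lemma 2, $H_{\mathbf O}$ is the union of these cliques.

**Lemma 6.** *Let $w\in\mathrm{pa}(v)$ and $a\in F_v\setminus\{w\}$ have a common neighbor $z\notin F_v$ in $H_{\mathbf O}$. Then the skeleton of the DAG has a walk of length at most four from $a$ to $w$ that uses no edge into $v$. In particular, $v$ lies on a cycle of length at most six.*

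*Proof.* Each of the pairs $az$ and $zw$ lies in some $F_c$ with $c\ne v$, and is joined by at most two edges into $c$. The resulting walk, extended by $a\to v$ if $a\neq v$, joins $w$ to $v$ without using the edge $w\to v$. ∎

Suppose that the skeleton has no cycle of length at most six. Applying Lemma 6 to the DAG on $\mathrm{an}(\mathbf S)$ shows that every edge of $H_{\mathrm{an}(\mathbf S)\cap\mathbf O}$ is private. The same then holds for its induced subgraph $H_{\mathbf U}$, so Peel is complete on $\mathbf U$ for all such DAGs. Some restriction is unavoidable unless P = NP.

**Theorem 7 (Hardness).** *Fix $k\ge1$. Given a DAG with $k$ selection variables and $X,Y\in\mathbf U$, it is coNP-complete to decide whether $X$ is a $k$-identifiable cause of $Y$.*

The proof is in Appendix A.

### 3.4 A Wrong Number of Selection Variables

One extra selection variable can invalidate any given conclusion of this kind. Let $Y$ be an ancestor of selection in a DAG as above. Delete the edges into $Y$, and add a selection variable with parents $F_Y$. The observed ancestors of selection are unchanged, and so are the families of size at least two. By (F2),
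$$\text{the new DAG is an explanation in which } Y \text{ has no causes.}\tag{1}$$

The total damage is nevertheless limited. Take any collection $\mathcal F'$ of firm cliques of $H_{\mathbf O}$ that contains no knot, and peel it. Call the node deleted with $K$ its *head* $h(K)$. Let $\widehat G$ be the DAG with edges from $K\setminus\{h(K)\}$ to $h(K)$, and let $d$ be its number of parentless nodes.

**Proposition 8.** *For every explanation $G$, there are at most $|\mathbf S|+d$ directed paths in $\widehat G$ with the following property. Every head outside these paths has the same observed parents in $G$ as in $\widehat G$, and lies on no bidirected edge or directed cycle of $G$.*

*Proof.* Call $K\in\mathcal F'$ *exact* if $\{h(K)\}$ is the only district $D$ of $G_{\mathbf O}$ for which $C(D)$ contains a private edge of $K$. In that case $C(\{h(K)\})=K$, and $h(K)$ has the stated properties by (F1).

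For each inexact $K$, choose such a district $D_K\neq\{h(K)\}$. These districts are distinct, so at most $|\mathbf S|$ of them contain a selection variable. For each of the others, $D_K\subseteq K$. Choose $g(K)\in D_K\setminus\{h(K)\}$ and mark the edge $g(K)\to h(K)$ of $\widehat G$.

Each node has at most one marked edge entering it and one leaving it. The marked edges thus form disjoint directed paths. After adding one-node paths where needed, these paths cover the heads of all inexact cliques.

If $g(K)=h(K')$, then $K'$ is inexact, since otherwise $K'=C(D_K)\subseteq K$ with $K'\ne K$. Every path therefore starts at a parentless node, or at the head of a clique $K'$ whose $D_{K'}$ contains a selection variable. ∎

## 4. Random Graphs

Let $G$ have nodes $1,\dots,n+1$, and include each edge $i\to j$ with $i<j$ independently with probability $p=n^{-1+o(1)}$. The last node is the selection variable $S$, and the others are observed. Put
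$$q=1-p,\qquad \tau=\frac{\log n}{p}.$$
The node labels are not available to the method, and competing explanations may contain arbitrary confounding and cycles. We write *whp* for "with probability tending to one".

### 4.1 The Threshold

**Theorem 9 (Threshold).** *Fix $\varepsilon\in(0,1)$ and an integer $m$, and let $Y=Y(n)$ satisfy $\varepsilon\tau\le Y\le n-(1+\varepsilon)\tau$. The following hold whp.*

- *(a) If $Y\ge(2+\varepsilon)\tau$, then Peel$_1$ on $H_{\mathbf O}$ reports exactly the causes of $Y$.*
- *(b) If $Y\le(2-\varepsilon)\tau$, then $Y$ has no $1$-identifiable cause.*
- *(c) $Y$ has no $2$-identifiable cause.*
- *(d) If $Y\ge(2+\varepsilon)\tau$, then for every set $\mathbf W\ni Y$ of at most $m$ observed variables, the independences within $\mathbf W$ have a $0$-explanation in which $Y$ has no causes.*

For $np=c\log n$, the range in (a) thus opens at $c=3$. For larger degrees it contains almost every variable.

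**Corollary 10.** *Let $np/\log n\to\infty$. Then whp Peel$_1$ reports a fraction $1-o(1)$ of all causal relations among the observed variables, and no false ones. Only a fraction $o(1)$ is $2$-identifiable, and only a fraction $o(1)$ follows from any pattern on at most $m$ variables.*

*Proof.* Here $\tau=o(n)$. Theorem 9 holds for every sequence $Y(n)$, and hence uniformly in $Y$. By Markov's inequality, whp the conclusions of (a), (c) and (d) hold for all but $o(n)$ variables. By Lemma 11 below, all but $o(n^2)$ pairs $X<Y$ are causal relations. Soundness is Theorem 5. ∎

### 4.2 Above the Threshold

We prove (a) and (c) here. Parts (b) and (d) are proved in Appendix B.

**Lemma 11.** *Suppose that $np>1$. For $X<Z$, let $N$ be the number of ancestors of $Z$ in $(X,Z]$. Then*
$$\mathbb P(X\notin\mathrm{an}(Z))=\mathbb E\,q^N\le e^2n\,e^{-p(Z-X)}.$$

*Proof.* Reveal the outgoing edges of $Z-1,\dots,X+1$ in turn. The number of ancestors starts at one, and moves from $i$ to $i+1$ with probability $1-q^i$. Put $\eta=1/(np)$, $\theta=q^{1-\eta}$ and
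$$f(i)=\prod_{j=1}^{i-1}\frac{\theta-q^j}{1-q^j}=\theta^{i-1}\prod_{j=1}^{i-1}\frac{1-q^{j-1+\eta}}{1-q^j}.$$
Since $q^if(i)+(1-q^i)f(i+1)=\theta f(i)$, we have
$$\mathbb Ef(N)=\theta^{Z-X-1}\le e^2e^{-p(Z-X)}.$$
In the second product, each numerator after the first is at least the preceding denominator. Hence $f(i)\ge q^i(1-q^\eta)\ge q^i\eta p=q^i/n$. ∎

For fixed $j$, uniformly in $N\le n+1$, we have $\mathbb P(\mathrm{Bin}(N,p)\le j)\le n^{o(1)}q^N$. Therefore
$$\mathbb P\big(X\text{ has at most 7 children in }\mathrm{an}(Z)\big)\le n^{1+o(1)}e^{-p(Z-X)}.\tag{2}$$
In particular, whp $Y$ has at least two children in $\mathrm{an}(S)$. Together with (1), this proves (c).

*Proof of (a).* We show that the firm families in $\mathrm{an}(Y)$ form a $Y$-knot, and that none of them can serve as the seed.

**Step 1: firm families.** Whp $S$ has at least four parents, and no subgraph of the skeleton on at most 14 nodes has more edges than nodes. The latter event fails with probability $O(\sum_{j\le14}n^jp^{j+1})=o(1)$. These events have three consequences.

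First, *if $v$ has at least four parents, then $F_v$ is firm.* Otherwise some $a\in F_v$ has, with each of three other parents $w_1,w_2,w_3$, a common neighbor outside $F_v$. The three walks from Lemma 6 form a connected graph on at most 13 nodes. Adding $v$ and the edges $w_i\to v$ gives more edges than nodes.

Second, *at most six children of any node have families that are not firm.* By Lemma 6, each such child lies on a cycle of length at most six. Two different such cycles, joined through the common parent, would form a forbidden subgraph. So all these children lie on one cycle.

Third, *all families are distinct.* For observed $v$ we have $v=\max F_v$. If $F_S=F_v$, then $S$ and $v$ share three parents, which again gives a forbidden subgraph.

**Step 2: ancestors are covered twice.** Call $X<Z$ *weak for $Z$* if both of the following hold:

- $X$ has at most seven children in $\mathrm{an}(Z)$;
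- $X$ or one of these children has at most three parents smaller than $X$.

Edges leaving the nodes below $X$ are independent of the graph on the other nodes. By (2),
$$\mathbb P(\text{some node is weak for }Z)\le\sum_{X<Z}8n^{o(1)}q^{X-1}\cdot n^{1+o(1)}e^{-p(Z-X)}\le n^{2+o(1)}e^{-pZ}.\tag{3}$$
For $Z=Y$ this is $o(1)$. Since $n\ge(3+2\varepsilon)\tau$, for $Z=S$ it is $o(1/n)$. The same bound applies to each random DAG $G-b$ obtained by deleting an observed node $b$. So whp no node is weak for $Y$ or $S$ in $G$, and no node is weak for $S$ in any $G-b$.

By Step 1, a node $X<Z$ that is not weak for $Z$ has one of two properties:

- at least two of its children in $\mathrm{an}(Z)$ have firm families;
- its own family and those of all its children in $\mathrm{an}(Z)$ are firm.

Thus every cause of $Z$ lies in at least two members of
$$\mathcal F_Z=\{F_v: v\in\mathrm{an}(Z),\ F_v\text{ is firm}\}.$$
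In particular, $\mathcal F_Y$ is a $Y$-knot covering all causes of $Y$. The argument also applies to ancestors in $G-b$, with families and firmness still taken in $G$.

**Step 3: the seed lies elsewhere.** Let $u\in\mathrm{an}(Y)$. Start at $u$, and as long as the current node has exactly one child in $\mathrm{an}(S)$, move to that child. This walk follows any directed path from $u$ to $Y$, and stops at $Y$ at the latest. Its endpoint $b$ has at least two children in $\mathrm{an}(S)$ and lies on every directed path from $u$ to $S$.

Consider the firm families $F_v$ of the nodes $v$ that are ancestors of $S$ in $G-b$. This collection excludes $F_u$. Every node in its union other than $b$ is a cause of $S$ in $G-b$, and lies in two members by Step 2. The children of $b$ in $\mathrm{an}(S)$ remain ancestors of $S$ in $G-b$. At least two of them have firm families, because $b$ is not weak for $S$ in $G$. The collection is therefore a knot.

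Now let $|\Sigma|\le1$. If $\Sigma$ meets $\mathcal F_Y$, then $\mathcal F\setminus\Sigma$ contains a knot by Step 3. Otherwise it contains $\mathcal F_Y$. So Peel$_1$ reports every cause of $Y$, and by Theorem 5 it reports nothing else. ∎

## 5. Conclusion and Discussion

With a single selection variable, the undirected part of a PAG can determine nearly the whole ancestral order, even when confounding and cycles are not excluded. In random graphs this information is global: peeling extracts it, while no pattern of bounded size does. In the worst case, no polynomial-time extension of FCI extracts all of it unless P = NP.

The results have several limits. They assume faithfulness and an independence oracle. The criterion is sound for all pairs, but is proved complete only within $\mathbf U$. The generating graph in Theorem 9 is an unconfounded DAG, although the method does not assume this. Finally, (1) shows that certainty about an individual upstream relation depends on a tight bound on the number of selection variables. Without such a bound, Proposition 8 still applies, and it is informative when $\widehat G$ is shallow and has few parentless nodes.

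## Appendix A. Hardness Proof

We prove Theorem 7. The graph $H_{\mathbf U}$ is obtained by moralizing $\mathrm{an}(\mathbf S)$, deleting $\mathbf S$, and repeatedly deleting simplicial nodes. By Theorem 4, a scheme with $Y\prec X$ certifies a negative answer, so the problem is in coNP.

It helps to read a scheme as a process. Initially the edges in the seeds are *covered*. Nodes are then removed from last to first. Removing $v$ covers a clique $K_v$ consisting of $v$ and nodes still present, after which all edges at $v$ must be covered. Any such process that removes all nodes is a scheme.

**Construction.** First let $k=1$. Take a CNF formula $\varphi$ with nonempty clauses, and add the clause $x\vee\neg x$ for each variable $x$. The *facts* are the literals, the clauses, a start $s$ and a goal $g$. The *rules* are
$$\ell\Rightarrow c\ \ (\ell\in c),\qquad(\text{all clauses})\Rightarrow g,\qquad g\Rightarrow s,\qquad g\Rightarrow\ell\ \ (\ell\text{ a literal}).$$
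A *wire* from a node $r$ to a fact $f$ is a path $r-w-t$ with two new nodes, the *middle* $w$ and the *port* $t$. Build a graph $H$ as follows.

- Each rule has a node, with two wires to each premise and one wire to its conclusion.
- Each variable $x$ has a *chooser* $v_x$, adjacent to all ports of $x$ and $\neg x$.
- Each such port $t$ has a *helper* $z_t$, adjacent to $t$ and $v_x$, with two wires to $s$.
- The ports of each fact $f$ form a clique $Q_f$.

Every fact has at least two ports, and $H$ has no simplicial node. By the proof of Theorem 4, every scheme of $H$ gives a DAG that explains the separations of $H$, with $H_{\mathbf U}=H$. Let $Y$ be the node of the rule $g\Rightarrow s$, and let $X$ be the middle of its wire to $s$.

**Building schemes.** Suppose that $Q_f$ is covered, along with the helper triangles if $f$ is a literal. We can then *open* $f$ by removing each remaining port and then its middle, covering the two edges of their wire in turn.

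Suppose that the premises of a rule are open and its conclusion $f$ is not. We can then *fire* the rule. Remove the rule node and the middle of its conclusion wire, which covers that wire. Then remove the port, covering $Q_f$, and open $f$. For a literal $f$, this is done only after the helper triangles are covered.

As soon as $s$ is open, remove every helper, covering $\{z_t,t,v_x\}$. Then remove every chooser, covering $Q_\ell\cup\{v_x\}$ for one of its two literals $\ell$, and open $\ell$. Once all facts are open, the remaining rule nodes can be removed.

With the seed $Q_g$, we open $g$, then $s$, all literals and all clauses. This always succeeds, and gives the input DAG in polynomial time.

If $\varphi$ is satisfiable, we can instead use the seed $Q_s$ and choose the true literals. We then open all clauses, then $g$, and then the false literals. Here $X$ is removed before $Y$, so $Y\prec X$.

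**The converse.** The *zone* of $f$ consists of the edges in $Q_f$ and on the wires to $f$. It is *reached* when one of its edges is first covered. A clique contains edges of at most one zone.

Suppose that the zone of $f$ is reached by removing $u$. All edges of that zone at $u$ must then lie in the clique $K_u$. This excludes ports, middles, and nodes with two wires to $f$. Two cases remain:

- $f$ is a literal and $u$ is its chooser;
- $u$ is a rule node with conclusion $f$. Then $K_u$ is a single edge, so the zones of all premises were reached earlier.

Take a $1$-scheme with $Y\prec X$. The zone of $s$ is reached before $Y$ is removed, and $Y$ is the only rule node with conclusion $s$. So the seed reaches the zone of $s$, and no other zone.

Consequently, the zone of $g$ is reached after all clause zones. Each clause zone is reached after the zone of one of its literals. That literal precedes $g$, so it was reached through its chooser. A chooser reaches at most one literal, and hence these literals satisfy $\varphi$.

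Thus $X$ is a $1$-identifiable cause of $Y$ exactly when $\varphi$ is unsatisfiable. For $k>1$, add $k-1$ disjoint four-cycles. Each needs a seed of its own, and one seed suffices for each. ∎

## Appendix B. Remaining Random Graph Proofs

### B.1 Below the Threshold

We prove Theorem 9(b). Call a parentless node $r$ a *pivot* if it has exactly one directed path to $Y$ and has a child $c>Y$ in $\mathrm{an}(S)$. Recall that whp $Y\in\mathrm{an}(S)$.

**A pivot gives another explanation.** Let the path be $r=v_0\to\dots\to v_l=Y$. Form $G'$ by giving $v_i$ the parents $F_{v_{i+1}}\setminus\{v_i\}$ for $i<l$, giving $Y$ no parents, and keeping all other parent sets.

By uniqueness, the only edges of $G$ from the path into $\mathrm{an}(Y)$ are the path's own edges. So $G'$ is acyclic: list first the other nodes of $\mathrm{an}(Y)$ in their old order, then $v_l,\dots,v_0$, and then the rest in their old order.

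In $G'$, every old ancestor of $Y$ reaches $r$, and hence $c$ and $S$. The other ancestors of $S$ keep their paths, so $\mathrm{an}(S)$ is unchanged. The families of size at least two within $\mathrm{an}(S)$ are unchanged as a collection, and all parent sets outside it are unchanged. By (F2), $G'$ is a $1$-explanation in which $Y$ has no causes.

**A pivot exists whp.** Put
$$x=\lfloor Y/2-\varepsilon\tau/4\rfloor,\qquad \mu=e^{p(Y-x)},\qquad L=\lceil\mu n^{-\varepsilon/8}\rceil.$$
Then $xp\to\infty$, $\mu p\to0$ and $Lq^x\ge n^{3\varepsilon/8+o(1)}$. Let $N$ count the ancestors of $Y$ in $(x,Y]$. Since $\mathbb EN\le\mu$, whp $q^N\ge1/2$.

Run the process of Lemma 11 from $Y$, continued with auxiliary nodes if necessary. The time needed to find $L$ ancestors is a sum of independent geometric variables with success probabilities $1-q^i$, for $i<L$. Its mean is at most
$$\sum_{i<L}\Big(1+\frac1{ip}\Big)\le Y-x-\frac{\varepsilon\tau}8+O(1/p).$$
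Its variance is at most $\sum_i(ip)^{-2}=O(p^{-2})$. Since $\tau p\to\infty$, Chebyshev's inequality gives $N\ge L$ whp.

Let $a_i$ be the probability that the $i$th ancestor found has more than one directed path to $Y$, so $a_1=0$. The next ancestor has several children among the first $i$ with probability at most $ip$. Otherwise its child among them is uniformly distributed, independently of the past. Hence
$$a_{i+1}\le ip+\frac1i\sum_{j\le i}a_j,$$
and induction gives $a_i\le2ip$. Since $Lp\to0$, whp at least $L/2$ nodes in $(x,Y]$ have exactly one directed path to $Y$.

Let $N'$ count the ancestors of $S$ larger than $Y$. By Lemma 11, whp $q^{N'}\le1/2$.

Condition on a graph on the nodes above $x$ that has all these properties. For $r\le x$, let $E_r$ be the event that

- $r$ has no neighbor in $[1,x]$;
- $r$ has exactly one child among the $N$ ancestors of $Y$, and that child has a unique path to $Y$;
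- $r$ has a child among the $N'$ ancestors of $S$.

On $E_r$, the node $r$ is a pivot. Moreover,
$$\sum_{r\le x}\mathbb P(E_r)\ge\frac{xp\,Lq^x}{8}\to\infty.$$
Two of these events share only the requirement that one edge is absent, so $\mathbb P(E_r\cap E_{r'})=\mathbb P(E_r)\mathbb P(E_{r'})/q$. By Chebyshev's inequality, whp some $E_r$ occurs. ∎

### B.2 Local Patterns

We prove Theorem 9(d). Let $J=\{1,\dots,\lceil(1+\varepsilon)\tau\rceil\}$ and $T=\mathrm{an}(S)\cap\mathbf O$. Three events hold whp.

- $J\subseteq T$. This follows from Lemma 11, a union bound and $n\ge(3+2\varepsilon)\tau$.
- Every node after $J$ has more than $m$ parents in $J$. The failure probability is at most $n^{1+o(1)}q^{|J|}=o(1)$.
- The skeleton on $J$ is $(m+1)$-connected. It is a binomial random graph with $p|J|\ge(1+\varepsilon)\log|J|$, and such graphs are whp $j$-connected for every fixed $j$ (Erdős and Rényi, 1961).

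The skeleton on $T$ is then $(m+1)$-connected. So any two nodes of $\mathbf W\cap T$ are joined by a path in $T$ that avoids the rest of $\mathbf W$. By (F2), no subset of $\mathbf W$ separates them given $S$.

By (F3), the undirected edges of the MAG on $\mathbf W$ form a clique on $\mathbf W\cap T$, and $Y$ has no arrowhead. Apply Lemma 3 in turn to the nodes of this clique other than $Y$. The result has no undirected edges and no arrowhead at $Y$, so it is the required $0$-explanation. ∎
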